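\documentclass[twoside]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PP}{\mathrm{P}}

\begin{document}

\title{Exact Conditions and a $1/e$ Ceiling for Almost-Sure Convergence of Dose-Finding Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oron, Azriel and Hoff proved that an interval design converges almost surely to the maximum tolerated dose (MTD) if the MTD is the only dose whose toxicity rate lies in a fixed interval. We replace this sufficient condition for one design by a necessary and sufficient condition over all designs. For an arbitrary class of dose-toxicity curves, some design converges almost surely exactly when, at each dose, the rates for which that dose is the MTD lie in a $\sigma$-compact set that avoids the rates for which it is not. Similar criteria characterize a finite expected number of misallocations, and exponential convergence. In each case a decision table that reads only the data at the current dose suffices. We then ask how many curves a single design can cover. When the $m$ toxicity rates form an ordered random sample, the best of all designs is an interval design with dose-specific endpoints, and the share of curves on which it converges tends to $1/e$ as $m$ grows.

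\medskip
Keywords: Adaptive Designs, Almost-Sure Convergence, Dose Finding, Interval Designs, Phase I Clinical Trials
\end{abstract}

\section{Introduction}

A Phase~I trial treats subjects in sequence at one of $m$ doses. It seeks the maximum tolerated dose (MTD), whose toxicity rate is nearest to a target $p$. The design converges almost surely if, with probability one, all but finitely many subjects receive the MTD.

Interval designs \citep{YC04,IFC07} repeat the current dose while its observed toxicity rate lies in $(p-\Delta_1,p+\Delta_2)$, and otherwise move one level towards the target. Theorem~1 of \citet{OAH09} states that they converge almost surely in two situations. In the first, the MTD's rate is in this open interval and no other rate is in its closure. In the second, the lowest rate is at least $p+\Delta_2$ or the highest is at most $p-\Delta_1$. We call these the \emph{interval conditions}. Those authors found by simulation that the conditions often fail, and suggested an interval of total width $1/m$.

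The related results known to us are as follows.
\begin{itemize}
\item \citet{LY15} and \citet{ZJ20} extend the theorem, under essentially the same conditions, to Bayesian optimal interval designs and to late-onset toxicities. \citet{Mu21} study intervals that shrink to $p$.
\item For the continual reassessment method (CRM), sufficient conditions are due to \citet{SO96}. \citet{Az12} weakened them as conjectured by \citet{CC02}.
\item \citet{AMR11} prove that no design converges almost surely for every increasing curve. They also give a randomized design that converges in probability.
\item For structured bandits, \citet{LM14} obtain bounded regret when approximate knowledge of the best arm's mean identifies it as best. \citet{SXZ25} characterize the success of the greedy algorithm by a related identifiability condition.
\end{itemize}
These results leave two questions open. On exactly which classes of curves is almost-sure convergence possible? And can some other design converge on a larger share of curves than an interval design?

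Theorem~\ref{th:main} answers the first question, for three modes of convergence. It contains the interval-design theorem, with an exponential rate, and the impossibility theorem of \citet{AMR11}. Theorem~\ref{th:share} answers the second for curves drawn as ordered samples.

Several tools are borrowed. The change of measure in Lemma~\ref{lem:trap} is the idea of \citet{AMR11}, and Lemma~\ref{lem:path}(i) follows the argument of \citet{OAH09}. Separation by countable unions of closed sets is the criterion of \citet{DP94} for eventually correct testing from one i.i.d.\ sample; see also \citet{Co73} and \citet{BSGM26}. The table for Theorem~\ref{th:main}(ii) adapts their type of test. The one-sided condition in Theorem~\ref{th:main}(i) is akin to those for tests of power one \citep{Ro70,RR26}.

\section{Preliminaries}

\subsection{The Designs}

Fix doses $d_1<\dots<d_m$ with $m\ge2$, and a target $p\in(0,1)$. A \emph{curve} is a vector $F$ of toxicity rates $0<F_1<\dots<F_m<1$ for which $|F_u-p|$ has a unique minimizer $u^*=u^*(F)$. The MTD is $d_{u^*}$. Note that $F_u<p$ for $u<u^*$, and $F_u>p$ for $u>u^*$.

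Subject $n$ receives dose $X_n$. Given the past and $X_n=d_u$, the response is Bernoulli$(F_u)$. A \emph{design} is any rule, possibly randomized, for choosing $X_n$ from the earlier doses and responses. It may use a model, treat cohorts or skip doses. It defines a law $\PP_q$ for every rate vector $q\in(0,1)^m$, monotone or not.

Let $\hat F_{u,k}$ be the observed toxicity rate among the first $k$ subjects at $d_u$.

\begin{definition}
A \emph{table design} is given by a starting dose and \emph{retention sets} $R_{u,k}\subset[0,1]$. After the $k$th subject at $d_u$, it repeats $d_u$ if $\hat F_{u,k}\in R_{u,k}$. Otherwise it moves up one level if $\hat F_{u,k}<p$, and down one level if $\hat F_{u,k}\ge p$. A move out of the dose range is replaced by a repetition.
\end{definition}

The interval design, without monotonization of the estimates, is the case $R_{u,k}=(p-\Delta_1,p+\Delta_2)$.

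\subsection{Allocation Convergence}

Let $N$ be the total number of subjects not given the MTD, and let $e_n(F)=\PP_F(X_n\ne d_{u^*})$.

\begin{definition}
A design converges on a class $\cC$ of curves
\begin{itemize}
\item \emph{almost surely}, if $\PP_F(N<\infty)=1$ for every $F\in\cC$;
\item \emph{completely}, if $\mathrm{E}_FN=\sum_ne_n(F)<\infty$ for every $F\in\cC$;
\item \emph{exponentially}, if for every $F\in\cC$ there are $M,c>0$ with $e_n(F)\le Me^{-cn}$ for all $n$.
\end{itemize}
\end{definition}

Each mode implies the one before it. A set is $\sigma$-compact if it is a countable union of compact sets. All open and all relatively closed subsets of $(0,1)^m$ are $\sigma$-compact, and so are projections of $\sigma$-compact sets.

The first lemma says that, for any design, whether a dose can be the limit depends only on that dose's own rate.

\begin{lemma}\label{lem:trap}
For every design there are $\sigma$-compact sets $T_1,\dots,T_m\subset(0,1)$ such that, for all $q\in(0,1)^m$ and all $u$,
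\[
\PP_q(X_n=d_u\text{ for all large }n)>0\iff q_u\in T_u .
\]
\end{lemma}

\begin{proof}
Under $\PP_q$, a history of length $n$ has probability
\begin{equation}\label{eq:lik}
D\prod_{v=1}^m q_v^{\,y_v}(1-q_v)^{n_v-y_v}.
\end{equation}
Here $n_v$ and $y_v$ count the subjects and toxicities at $d_v$, and $D$ depends on the history but not on $q$.

Fix $u$. Let $E_{k,n}=\{X_i=d_u\text{ for }k<i\le n\}$ and $E_k=\bigcap_{n>k}E_{k,n}$. Suppose that $q_u=q_u'$, and that all coordinates of $q$ and $q'$ lie in $[\eta,1-\eta]$ with $\eta>0$. On $E_{k,n}$, at most $k$ subjects contribute different factors to (\ref{eq:lik}) under $q$ and $q'$. Hence $\PP_q(E_{k,n})\ge\eta^k\PP_{q'}(E_{k,n})$, and the same holds for $E_k$. By symmetry, $\PP_q(E_k)>0$ if and only if $g_k(q_u)>0$, where $g_k(x)=\PP_{(x,\dots,x)}(E_k)$.

The function $g_k$ is a decreasing limit of polynomials, so it is upper semicontinuous. The required set is therefore the countable union of compact sets
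\[
T_u=\bigcup_{k\ge1}\bigcup_{j\ge2}\{x\in[1/j,1-1/j]:g_k(x)\ge1/j\}.\qedhere
\]
\end{proof}

To study a table design, generate in advance an independent i.i.d.\ response sequence for each dose. Then $\hat F_{u,k}$ and the resulting decision are defined for all $(u,k)$, whether or not they are ever used. Call a decision \emph{right} if it repeats $d_{u^*}$, or moves from another dose towards $d_{u^*}$. Call it \emph{wrong} otherwise.

\begin{lemma}\label{lem:path}
(i) If finitely many decisions at $d_{u^*}$ are wrong, and infinitely many at each other dose are right, then $N<\infty$.

(ii) Let $L_u$ be the largest $k$ for which decision $(u,k)$ is wrong, or $0$ if there is none. If $L=\sum_uL_u<\infty$, then $X_n=d_{u^*}$ for all $n\ge2L+m$.
\end{lemma}

\begin{proof}
(i) Among the levels visited infinitely often, let $v$ be nearest to $u^*$. All decisions at $d_v$ are used. If $v\ne u^*$, the neighbour of $v$ on the side of $u^*$ is then visited infinitely often, a contradiction. So $d_{u^*}$ is visited infinitely often, and it is eventually retained.

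(ii) Let $\tau$ be the time of visit number $L_{u^*}+1$ to $d_{u^*}$, after which the dose never changes. At most $L$ of the $\tau-1$ earlier decisions have $k\le L_u$. Each of these increases the distance to $u^*$ by at most one. Every other earlier decision decreases it by one. The initial distance is at most $m-1$, so $\tau-1\le L+(L+m-1)$.
\end{proof}

\section{Table-Design Convergence}

For a class $\cC$ of curves, define at each level
\[
A_u=\{F_u:F\in\cC,\ u^*(F)=u\},\qquad B_u=\{F_u:F\in\cC,\ u^*(F)\ne u\}.
\]
These are the rates that $d_u$ can have when it is, and when it is not, the MTD. All separating sets below are subsets of $(0,1)$.

\begin{theorem}\label{th:main}
Let $\cC$ be any class of curves.

(i) Some design converges almost surely on $\cC$ if and only if, for every $u$, some $\sigma$-compact set contains $A_u$ and is disjoint from $B_u$.

(ii) Some design converges completely on $\cC$ if and only if, for every $u$, the sets $A_u$ and $B_u$ are contained in disjoint $\sigma$-compact sets.

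(iii) Some design converges exponentially on $\cC$ if and only if, for every $u$, there are disjoint open sets $U_u\supset A_u$ and $U_u'\supset B_u$.

In each case a table design suffices. In (ii) it can be chosen so that $e_n(F)\le M\exp\{-cn/\log^2(n+2)\}$, with $M,c>0$ depending on $F$. In (iii) one can take $R_{u,k}=U_u$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take the sets $T_u$ of Lemma~\ref{lem:trap}. If the design converges almost surely at $F$, then
\begin{equation}\label{eq:only}
F_{u^*}\in T_{u^*}\qquad\text{and}\qquad F_v\notin T_v\ \text{ for all }v\ne u^*.
\end{equation}
So $T_u$ contains $A_u$ and is disjoint from $B_u$, as required in (i).

For (ii), let $\mathcal E_v=\{q\in(0,1)^m:\sum_n\PP_q(X_n\ne d_v)<\infty\}$. The sum is an increasing limit of polynomials in $q$, so its sublevel sets are relatively closed and $\mathcal E_v$ is $\sigma$-compact. Let $T'_u$ be the projection of $\bigcup_{v\ne u}\mathcal E_v$ on coordinate $u$. It is $\sigma$-compact. If $q\in\mathcal E_v$, then $X_n=d_v$ eventually, $\PP_q$-almost surely. Hence $q_v\in T_v$, and $q_u\notin T_u$ for $u\ne v$. Thus $T_u\cap T_u'=\emptyset$. Complete convergence gives $A_u\subset T_u$ and $B_u\subset T_u'$.

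For (iii), let $F\in\cC$ have $u^*(F)=v$ and $e_n(F)\le Me^{-cn}$. For $q$ close enough to $F$, each subject's factor in (\ref{eq:lik}) grows by a ratio of at most $e^{c/2}$. Then $\PP_q(X_n\ne d_v)\le Me^{-cn/2}$, so a neighbourhood of $F$ lies in $\mathcal E_v$. Hence $F_v$ is interior to $T_v$, and $F_u$ is interior to $T'_u$ for $u\ne v$. The interiors of $T_u$ and $T_u'$ are the required open sets.

\medskip
\emph{Sufficiency.} Fix $F\in\cC$ and put $\delta_k=1/\log(k+2)$. Call $(u,k)$ \emph{typical} if $|\hat F_{u,k}-F_u|\le\delta_k$. By Hoeffding's inequality this fails with probability at most $2e^{-2k\delta_k^2}$, which is summable. So, almost surely, $(u,k)$ is typical for all large $k$. At a dose other than the MTD, $\hat F_{u,k}$ is on the same side of $p$ as $F_u$ for all large typical $k$. For such $k$ the decision is right whenever $\hat F_{u,k}\notin R_{u,k}$. Below, the distance to an empty set is $\infty$.

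(i) Fix $u$, and write the separating set as $T=\bigcup_jC_j$ with $C_j$ compact and increasing. Define
\[
R_{u,k}=\{x:\ \dist(x,T)\le\delta_k,\ \text{ and }\ \dist(x,C_j)\notin(\delta_k,4\delta_k]\text{ for all }j\}.
\]
Consider only large typical $k$.

If $u=u^*$, then $F_u\in T$. For each $j$ with $F_u\in C_j$ we have $\dist(\hat F_{u,k},C_j)\le\delta_k$. The other $j$ are finite in number, and for them this distance eventually exceeds $4\delta_k$. So $\hat F_{u,k}\in R_{u,k}$ for all large $k$.

If $u\ne u^*$, then $F_u\notin T$. When $\dist(F_u,T)>0$, we have $\hat F_{u,k}\notin R_{u,k}$ for all large $k$. Otherwise the numbers $\varepsilon_j=\dist(F_u,C_j)$ are positive and tend to $0$. Let $k=k(j)$ be the first index with $2\delta_k<\varepsilon_j$. Then $k(j)\to\infty$, and $\varepsilon_j\le2\delta_{k-1}\le3\delta_k$ for large $j$. Thus $\dist(\hat F_{u,k},C_j)\in(\delta_k,4\delta_k]$, and so $\hat F_{u,k}\notin R_{u,k}$. In both cases infinitely many decisions at $d_u$ are right. Lemma~\ref{lem:path}(i) gives $N<\infty$ almost surely.

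(ii) Write the disjoint sets containing $A_u$ and $B_u$ as increasing unions of compact sets $C_j$ and $D_j$, respectively. Define
\[
R_{u,k}=\{x:\ \dist(x,C_j)\le\delta_k<\dist(x,D_j)\text{ for some }j\}.
\]
Let $(u,k)$ be typical. If $F_u\in C_i$ and $2\delta_k<\dist(F_u,D_i)$, then $j=i$ shows that $\hat F_{u,k}\in R_{u,k}$. If $F_u\in D_i$ and $2\delta_k<\dist(F_u,C_i)$, then the first inequality in the definition fails for $j\le i$ and the second fails for $j\ge i$. So $\hat F_{u,k}\notin R_{u,k}$.

Hence there is a nonrandom $k_0=k_0(F)$ such that every typical decision with $k\ge k_0$ is right. For $k\ge k_0$,
\[
\PP_F(L_u\ge k)\le\sum_{j\ge k}2e^{-2j\delta_j^2}=O\big(e^{-k\delta_k^2}\big).
\]
Lemma~\ref{lem:path}(ii) gives
\begin{equation}\label{eq:en}
e_n(F)\le\sum_u\PP_F\{L_u>(n-m)/(2m)\},
\end{equation}
and the stated bound follows. It is summable.

(iii) Take $R_{u,k}=U_u$. Each $F_u$ lies in the open set $U_u$ if $u=u^*$, and in $U'_u\setminus\{p\}$ otherwise. So there is an $\eta>0$ such that every decision with $|\hat F_{u,k}-F_u|\le\eta$ is right. Then $\PP_F(L_u\ge k)\le\sum_{j\ge k}2e^{-2j\eta^2}$, and (\ref{eq:en}) completes the proof.
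\end{proof}

For the classes met in practice, the criterion is simple to check.

\begin{corollary}\label{cor:sigma}
If $\cC$ is $\sigma$-compact, the following are equivalent: some design converges almost surely on $\cC$; some table design converges completely on $\cC$; $A_u\cap B_u=\emptyset$ for every $u$.
\end{corollary}

\begin{proof}
The curves with a given MTD form an open set. So $A_u$ and $B_u$ are projections of $\sigma$-compact sets, and are themselves $\sigma$-compact. Apply Theorem~\ref{th:main}(i) and (ii).
\end{proof}

For the class of all curves, a rate $F_1$ slightly below $p$ lies in both $A_1$ and $B_1$: take $F_2$ near $1$, or $F_2=p$. This recovers the theorem of \citet{AMR11}. The same two choices rule out almost-sure convergence on the two-parameter logistic family.

Next we return to the interval conditions. For sets $T_1,\dots,T_m$, write $\cS(T_1,\dots,T_m)$ for the class of curves satisfying (\ref{eq:only}). Let $0\le\Delta_1,\Delta_2<\min(p,1-p)$, and put
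\[
I_1=[p-\Delta_1,1),\qquad I_u=[p-\Delta_1,p+\Delta_2]\ \ (1<u<m),\qquad I_m=(0,p+\Delta_2].
\]
The class $\cC^*=\cS(I_1,\dots,I_m)$ contains every curve that meets the interval conditions.

\begin{corollary}\label{cor:interval}
(i) For $\Delta_1,\Delta_2>0$, the interval design converges exponentially under the interval conditions.

(ii) A table design converges completely on all of $\cC^*$, but no design converges exponentially on it.

(iii) No design converges almost surely on any class strictly larger than $\cC^*$.
\end{corollary}

\begin{proof}
(i) Apply Theorem~\ref{th:main}(iii), with $U_u$ the interior of $I_u$ and $U_u'=(0,1)\setminus I_u$. Because of the boundary rule, this table is the interval design.

(ii) We claim that $\cC^*$ has $A_u=I_u$ and $B_u=(0,1)\setminus I_u$. The inclusions $\subset$ hold by definition. Given $x\in I_u$, set $F_u=x$, and put the lower rates near $0$ and the higher rates near $1$. This curve is in $\cC^*$ and has $u^*=u$. Given $x\notin I_u$, say $x<p-\Delta_1$, we have $u<m$. Set $F_u=x$ and $F_{u+1}=p$, and put the other rates near $0$ or $1$. This curve is in $\cC^*$ and has $u^*=u+1$. The case $x>p+\Delta_2$ is symmetric, so the claim holds.

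Both sets are $\sigma$-compact and nonempty, and they partition the connected set $(0,1)$. Apply Theorem~\ref{th:main}(ii) and (iii).

(iii) A curve outside $\cC^*$ has $F_{u^*}\notin I_{u^*}$, or $F_v\in I_v$ for some $v\ne u^*$. By the claim, adding it to $\cC^*$ makes some $A_u\cap B_u$ nonempty.
\end{proof}

The case $\Delta_1=\Delta_2=0$ covers every curve whose MTD is exactly on target, however close the neighbouring rates are. This is the natural setting for the shrinking intervals of \citet{Mu21}. The analogue here of the condition of \citet{LM14} is $A_u\cap\overline{B_u}=\emptyset$. It fails for $\cC^*$, so it is not necessary for complete convergence.

The topological conditions in Theorem~\ref{th:main} cannot be dropped in general. Let $Q$ be the set of rationals in $(0,1)$. For $\cS(Q,\dots,Q)$, on a short interval just below $p$, the set $A_1$ consists of the rationals and $B_1$ of the irrationals. By Baire's theorem the irrationals of an interval are not $\sigma$-compact. So this class admits almost-sure convergence but not complete convergence. Exchanging rationals and irrationals gives a class on which no design converges almost surely, although $A_u\cap B_u=\emptyset$ for every $u$.

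\section{The Share of Curves on Which a Design Converges}

\subsection{The Optimal Design}

Corollary~\ref{cor:interval} does not exclude a design that converges on a different and much more probable class of curves. To compare designs, let $f$ be a continuous positive density on $(0,1)$. Let $\Pi_m$ be the law of the order statistics of $m$ independent draws from $f$. The uniform case is the ensemble used by \citet{IFC07}.

The \emph{share} of a design is $\Pi_m\{F:\PP_F(N<\infty)=1\}$. Let $V_m$ be the supremum of the share over all designs.

\begin{theorem}\label{th:share}
(i) For every $m$, the share $V_m$ is attained by a table design with $R_{u,k}=(p-a_u,p+b_u)$, for some constants $a_u,b_u\ge0$.

(ii) $V_m\to1/e$ as $m\to\infty$. The interval design with $\Delta_1=\Delta_2=1/\{2mf(p)\}$ attains this limit.
\end{theorem}

\begin{proof}[Proof of (i)]
By (\ref{eq:only}), the share of any design is at most $\Pi_m\{\cS(T_1,\dots,T_m)\}$ for some Borel sets $T_u$. Conversely, suppose that the $T_u$ are open intervals. By Theorem~\ref{th:main}(iii), the table $R_{u,k}=T_u$ converges at every curve in $\cS(T_1,\dots,T_m)$ that has no rate at an endpoint. The excluded curves form a null set.

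Now $\Pi_m\{\cS\}$ is continuous in the endpoints $a_u\in[0,p]$ and $b_u\in[0,1-p]$, so its maximum over such intervals is attained. It remains to show that arbitrary Borel sets can be replaced by such intervals without loss.

For $r\ge0$, define $\phi_1\equiv1$, $\psi_m\equiv1$, and
\begin{align*}
\phi_{u+1}(r)&=\int_0^{\max(p-r,0)}\mathbf 1[x\notin T_u]\,\phi_u(p-x)f(x)\,dx,\\
\psi_{u-1}(r)&=\int_{\min(p+r,1)}^1\mathbf 1[x\notin T_u]\,\psi_u(x-p)f(x)\,dx .
\end{align*}
Thus $\phi_u(r)$ integrates $\prod_{v<u}f(x_v)\mathbf 1[x_v\notin T_v]$ over $x_1<\dots<x_{u-1}<p-r$. The function $\psi_u(r)$ does the same for the higher levels, above $p+r$.

The class $\cS$ is the event that no level other than the MTD lies in its set, minus the sub-event that no level at all lies in its set. Split the first event by the MTD and its rate, and the second by the number $g$ of rates below $p$. This gives
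\begin{equation}\label{eq:finite}
\frac{\Pi_m\{\cS\}}{m!}=\sum_{u=1}^m\int_0^1\phi_u(|x-p|)\psi_u(|x-p|)f(x)\,dx-\sum_{g=0}^m\phi_{g+1}(0)\psi_g(0).
\end{equation}

For $u=1,\dots,m$ in turn, we replace $T_u\cap(0,p)$ by an interval $(p-a_u,p)$. Write $\tilde\phi_u$ for the new functions, and suppose that $\tilde\phi_u\ge\phi_u$. The function
\[
\Lambda(r)=\int_0^{\max(p-r,0)}\tilde\phi_u(p-x)f(x)\,dx
\]
is continuous and nonincreasing, with $\Lambda\ge\phi_{u+1}$ and $\Lambda(p)=0$. Choose $a_u\in[0,p]$ with $\Lambda(a_u)=\phi_{u+1}(0)$. Then
\[
\tilde\phi_{u+1}(r)=\min\{\phi_{u+1}(0),\Lambda(r)\}\ge\phi_{u+1}(r),
\]
with equality at $r=0$. The $\psi_u$ are unchanged. So the first sum in (\ref{eq:finite}) does not decrease, and the second is unchanged. Treat the sets $T_u\cap(p,1)$ in the same way, for $u=m,\dots,1$.
\end{proof}

\subsection{Many Dose Levels}

The difficulty in part (ii) is that the endpoints may vary irregularly from dose to dose. The following inequality controls all such choices at once.

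\begin{lemma}\label{lem:ineq}
Let $(w_u)_{u\in\mathbb Z}$ be a probability vector, and put $\epsilon=\sum_u|w_{u+1}-w_u|$. Let $K>1$. Let $\ell_u,\rho_u$ be absolutely continuous functions on $[0,\infty)$ that equal $e^{-r}$ for $r\ge K$ and satisfy, almost everywhere,
\begin{equation}\label{eq:adm}
0\le-\ell'_{u+1}(r)\le\ell_u(r)\le e^{-r},\qquad 0\le-\rho'_{u-1}(r)\le\rho_u(r)\le e^{-r}.
\end{equation}
Put $\lambda_u=\ell_u(0)$ and $\mu_u=\rho_u(0)$. Then
\[
J\equiv\sum_uw_u\Big\{2\int_0^\infty\ell_u\rho_u\,dr-\lambda_{u+1}\mu_u\Big\}\le\frac1e+M_K\,\epsilon,
\]
where $M_K$ depends only on $K$.
\end{lemma}

\begin{proof}
Shifting the index of a bounded sequence changes its $w$-average by $O(\epsilon)$. We use this repeatedly.

\emph{Step 1: reduction to $K\le9/8$.} Let $K'=(K+1)/2$ and $\theta_u=e^{-K'}-\ell_u(K')\in[0,1]$. Define $\tilde\ell_u=\ell_u+\theta_u$ on $[0,K']$, and $\tilde\ell_u=e^{-r}$ beyond $K'$. Then $\tilde\ell_u\ge\ell_u$. For $r\le K'$,
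\[
\tilde\ell_u(r)=e^{-K'}+\int_r^{K'}(-\ell_u')\le e^{-r}.
\]
So the $\tilde\ell_u$ satisfy (\ref{eq:adm}).

The function $\rho_u$ is nonincreasing, and $\int_K^\infty\rho_u=\rho_u(K)$. Hence
\[
\int_{K'}^\infty\rho_u\le(K-K'+1)\rho_u(K')=K'\rho_u(K')\le\int_0^{K'}\rho_u .
\]
With (\ref{eq:adm}) this gives $\mu_{u-1}\le\int_0^\infty\rho_u\le2\int_0^{K'}\rho_u$. Replacing $\ell$ by $\tilde\ell$ therefore changes $J$ by at least
\[
\sum_u\theta_u\Big\{2w_u\int_0^{K'}\rho_u-w_{u-1}\mu_{u-1}\Big\}\ge\sum_u(w_u-w_{u-1})\theta_u\mu_{u-1}\ge-\epsilon .
\]
Now modify $\rho$ in the same way. Since $\lambda_{u+1}\le2\int_0^{K'}\ell_u$ by the same argument, this does not decrease $J$.

We have replaced $K$ by $(K+1)/2$ at a cost of at most $\epsilon$. After a number of repetitions depending only on $K$, we may assume that $K\le9/8$. Then all $\lambda_u$ and $\mu_u$ lie in $[e^{-9/8},1]$.

\medskip
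\emph{Step 2: a penalty for changes between levels.} Put $\alpha_u=\lambda_{u+1}/\lambda_u$ and $\beta_u=\mu_u/\mu_{u+1}$. Let $h(z)=0$ for $0<z\le1$. For $z\ge1$, let
\[
h(z)=\frac{2z}3-\frac1{6z^2}-\frac12-\log z,\qquad\text{so that}\qquad h'(z)=\frac{(z-1)^2(2z+1)}{3z^3}.
\]
In particular $h\ge0$. We claim that
\begin{equation}\label{eq:L2}
\int_0^\infty\ell_u^2\le\lambda_u^2\{\tfrac12-\log\lambda_u-h(\alpha_{u-1})\}.
\end{equation}
Write $z=\alpha_{u-1}$. If $z\le1$, the claim follows from $\ell_u\le\min(\lambda_u,e^{-r})$.

If $z>1$, put $\nu=\lambda_{u-1}$ and $s=-\log\nu$. Integrating $-\ell_u'\le\min(\nu,e^{-r})$ gives $\ell_u(r)\le\nu(1+s-r)$ on $[0,s]$. At $r=0$ this shows $z\le1+s$. Bound $\ell_u$ by $\lambda_u$ on $[0,1+s-z]$, by the linear function on $[1+s-z,s]$, and by $e^{-r}$ beyond $s$. We obtain
\[
\int_0^\infty\ell_u^2\le\lambda_u^2(1+s-z)+\frac{\nu^2(z^3-1)}3+\frac{\nu^2}2=\lambda_u^2\Big\{1+s-\frac{2z}3+\frac1{6z^2}\Big\}.
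\]
This is (\ref{eq:L2}), because $s=\log z-\log\lambda_u$.

Symmetrically, $\int\rho_u^2\le\mu_u^2\{\frac12-\log\mu_u-h(\beta_u)\}$. Put $\gamma_u=\lambda_u\mu_u$. The inequality $2\ell_u\rho_u\le(\mu_u/\lambda_u)\ell_u^2+(\lambda_u/\mu_u)\rho_u^2$ now yields
\begin{equation}\label{eq:cross}
2\int_0^\infty\ell_u\rho_u\le\gamma_u\{1-\log\gamma_u-h(\alpha_{u-1})-h(\beta_u)\}.
\end{equation}

\medskip
\emph{Step 3: a scalar inequality.} For all $z>0$,
\begin{equation}\label{eq:scalar}
e^{1-z}-1+\log z\le\tfrac12zh(z).
\end{equation}
Both sides vanish at $z=1$. The left side has derivative $(1-ze^{1-z})/z\ge0$, which settles $z\le1$. For $z\ge1$, use $e^{-x}\ge(2-x)/(2+x)$ with $x=z-1$. It gives
\[
\frac{1-ze^{1-z}}z\le\frac{(z-1)^2}{z(z+1)}\le\frac{(z-1)^2(2z+1)}{6z^2}=\tfrac12zh'(z)\le\{\tfrac12zh(z)\}'.
\]
The second inequality here is equivalent to $(2z-1)(z-1)\ge0$ when $z>1$. This proves (\ref{eq:scalar}).

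\medskip
\emph{Step 4: summation.} We have $\lambda_{u+1}\mu_u=\gamma_u\alpha_u=\gamma_{u+1}\beta_u$. So in $J$ this term may be replaced by $\frac12\gamma_u(\alpha_u+\beta_{u-1})$, at a cost of $O(\epsilon)$.

Since $e^{5/4}<4$, Step~1 gives $\gamma_u=\alpha_{u-1}\lambda_{u-1}\mu_u\ge\alpha_{u-1}/(4e)$. Likewise $\gamma_u\ge\beta_u/(4e)$. Also $\gamma(1-\log\gamma-z)\le e^{-z}$ for all $\gamma>0$, the maximum being at $\gamma=e^{-z}$. Inserting these facts in (\ref{eq:cross}), then shifting indices and applying (\ref{eq:scalar}), we get
\begin{align*}
J&\le\sum_uw_u\Big\{\frac{e^{-\alpha_u}+e^{-\beta_{u-1}}}2-\frac{\alpha_{u-1}h(\alpha_{u-1})+\beta_uh(\beta_u)}{4e}\Big\}+O(\epsilon)\\
&=\frac1{2e}\sum_uw_u\Big\{e^{1-\alpha_u}-\tfrac12\alpha_uh(\alpha_u)+e^{1-\beta_u}-\tfrac12\beta_uh(\beta_u)\Big\}+O(\epsilon)\\
&\le\frac1{2e}\sum_uw_u\{2-\log\alpha_u-\log\beta_u\}+O(\epsilon).
\end{align*}
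Finally, $\log\alpha_u$ and $\log\beta_u$ are successive differences of bounded sequences, so their $w$-averages are $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:share}(ii)]
If exactly one rate lies in a symmetric interval around $p$, it is the MTD's. For the stated half-width, let $\pi_m$ be the $f$-probability of the interval, so that $m\pi_m\to1$. The share of the interval design is at least $m\pi_m(1-\pi_m)^{m-1}$, which tends to $1/e$.

For the upper bound, take arbitrary Borel sets $T_u$, which may depend on $m$. Rescale rates by $x\mapsto mf(p)(x-p)$, and fix $K>1$. Intersect every rescaled $T_u$ with the window $[-K,K]$. A curve can leave $\cS$ under this change only if no rate lies in the window, which has probability $e^{-2K}+o(1)$. Put $T_u=\emptyset$ for $u\notin\{1,\dots,m\}$.

The number $G$ of rates below $p$ is Binomial$(m,p_0)$, where $p_0=\int_0^pf$. Let $w_g=\Pr(G=g)$. By unimodality, $\epsilon=\sum_g|w_{g+1}-w_g|=2\max_gw_g\to0$.

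Given $G=g$, the rates below and above $p$ are two independent i.i.d.\ samples, of sizes $g$ and $m-g$. The following holds uniformly over $|g-mp_0|\le m^{2/3}$, a range whose probability tends to one. The numbers of points in the two halves of the window are independent binomials with means tending to $K$. Given these numbers, the points are independent, with densities tending uniformly to the uniform density on their half. So the points in the window converge in total variation to a unit-rate Poisson process.

Membership in $\cS$ depends only on $g$ and these points. The negative points carry the labels $g,g-1,\dots$ going left, and the positive points carry $g+1,g+2,\dots$ going right. Let $S_g$ be the probability, for a Poisson process on $\mathbb R$ labelled in this way, that the point nearest to $0$ is the only one lying in its own set. Then, uniformly in the sets,
\begin{equation}\label{eq:pois}
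\Pi_m\{\cS\}\le\sum_gw_gS_g+e^{-2K}+o(1).
\end{equation}

Let $\ell_u(r)$ be the probability that the process has no point in $[-r,0)$ and that its negative points, labelled $u-1,u-2,\dots$, all avoid their sets. Define $\rho_u(r)$ in the same way on the positive side, with labels $u+1,u+2,\dots$. Both functions are at most $e^{-r}$, with equality for $r\ge K$. Conditioning on the first point gives
\[
\ell_{u+1}(r)=\int_r^\infty\mathbf 1[-x\notin T_u]\,\ell_u(x)\,dx,\qquad
\rho_{u-1}(r)=\int_r^\infty\mathbf 1[x\notin T_u]\,\rho_u(x)\,dx .
\]
So (\ref{eq:adm}) holds.

The nearest point is either negative with label $g$, or positive with label $g+1$. The decomposition used for (\ref{eq:finite}) therefore gives
\[
S_g=\int_0^\infty\ell_g\rho_g\,dr+\int_0^\infty\ell_{g+1}\rho_{g+1}\,dr-\lambda_{g+1}\mu_g .
\]
Hence $\sum_gw_gS_g\le J+\epsilon$. By Lemma~\ref{lem:ineq} and (\ref{eq:pois}), $\limsup_mV_m\le e^{-1}+e^{-2K}$. Let $K\to\infty$.
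\end{proof}

\section{Discussion}

\subsection{Implications for Interval Designs and CRM}

Apply Theorem~\ref{th:main}(i) to the class of all curves on which a given design converges almost surely. It yields a table design that converges on the same curves. So neither a parametric model, nor randomization, nor borrowing information across doses extends the reach of almost-sure convergence. This applies in particular to CRM.

For ordered samples, Theorem~\ref{th:share} shows that fixed intervals are the best retention sets. With $f$ uniform, the width $1/m$ suggested by \citet{OAH09} is asymptotically optimal among all designs. The failure of the interval conditions on about $63\%$ of such curves, for large $m$, is thus a cost that every design must bear. The larger shares in some of their simulations concern $m\le10$ and a different ensemble, with bounds on the increments of the curve.

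\subsection{Scope and Small-Sample Behavior}

The ceiling concerns convergence with probability one. It does not restrict convergence in probability, which is attainable for every curve \citep{AMR11}. The necessity statements and the ceiling cover all designs, including those that monotonize their estimates. The sufficiency statements concern tables based on raw rates.

The constants in Theorem~\ref{th:main} depend on the curve, and the tables built for parts (i) and (ii) were not tuned for trials of a few dozen subjects. For a given $m$, Theorem~\ref{th:share}(i) reduces the search over all designs to maximizing (\ref{eq:finite}) over $2m$ endpoints. We do not have a closed form for that maximum.

\begin{thebibliography}{17}

\bibitem[Azriel(2012)]{Az12}
Azriel, D., 2012. A note on the robustness of the continual reassessment method. Statist. Probab. Lett. 82, 902--906.

\bibitem[Azriel et~al.(2011)]{AMR11}
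Azriel, D., Mandel, M., Rinott, Y., 2011. The treatment versus experimentation dilemma in dose finding studies. J. Statist. Plann. Inference 141, 2759--2768.

\bibitem[Boeken et~al.(2026)]{BSGM26}
Boeken, P., Skapinakis, E., Genin, K., Mooij, J.~M., 2026. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

\bibitem[Cheung and Chappell(2002)]{CC02}
Cheung, Y.~K., Chappell, R., 2002. A simple technique to evaluate model sensitivity in the continual reassessment method. Biometrics 58, 671--674.

\bibitem[Cover(1973)]{Co73}
Cover, T.~M., 1973. On determining the irrationality of the mean of a random variable. Ann. Statist. 1, 862--871.

\bibitem[Dembo and Peres(1994)]{DP94}
Dembo, A., Peres, Y., 1994. A topological criterion for hypothesis testing. Ann. Statist. 22, 106--117.

\bibitem[Ivanova et~al.(2007)]{IFC07}
Ivanova, A., Flournoy, N., Chung, Y., 2007. Cumulative cohort design for dose-finding. J. Statist. Plann. Inference 137, 2316--2327.

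\bibitem[Lattimore and Munos(2014)]{LM14}
Lattimore, T., Munos, R., 2014. Bounded regret for finite-armed structured bandits. Adv. Neural Inf. Process. Syst. 27. arXiv:1411.2919.

\bibitem[Liu and Yuan(2015)]{LY15}
Liu, S., Yuan, Y., 2015. Bayesian optimal interval designs for phase I clinical trials. J. R. Stat. Soc. C 64, 507--523.

\bibitem[Mu et~al.(2021)]{Mu21}
Mu, R., Hu, Z., Xu, G., Pan, H., 2021. An adaptive gBOIN design with shrinkage boundaries for phase I dose-finding trials. BMC Med. Res. Methodol. 21, 278.

\bibitem[Oron et~al.(2009)]{OAH09}
Oron, A.~P., Azriel, D., Hoff, P.~D., 2009. Convergence of nonparametric long-memory dose-finding designs. arXiv:0908.2616. Revised as: Dose-finding designs: the role of convergence properties. Int. J. Biostat. 7 (2011).

\bibitem[Ram and Ramdas(2026)]{RR26}
Ram, A., Ramdas, A., 2026. Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.

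\bibitem[Robbins(1970)]{Ro70}
Robbins, H., 1970. Statistical methods related to the law of the iterated logarithm. Ann. Math. Statist. 41, 1397--1409.

\bibitem[Shen and O'Quigley(1996)]{SO96}
Shen, L.~Z., O'Quigley, J., 1996. Consistency of continual reassessment method under model misspecification. Biometrika 83, 395--405.

\bibitem[Slivkins et~al.(2025)]{SXZ25}
Slivkins, A., Xu, Y., Zuo, S., 2025. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.

\bibitem[Yuan and Chappell(2004)]{YC04}
Yuan, Z., Chappell, R., 2004. Isotonic designs for phase I cancer clinical trials with multiple risk groups. Clin. Trials 1, 499--508.

\bibitem[Zhou and Ji(2020)]{ZJ20}
Zhou, T., Ji, Y., 2020. Statistical frameworks for oncology dose-finding designs with late-onset toxicities: a review. arXiv:2006.11676.

\end{thebibliography}

\end{document}
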